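\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Identifiability of Sinkhorn Drifting by the Quotient Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the identifiability theorem of He, Khangaonkar, Pirsiavash, Bai and Kolouri: if the Sinkhorn drift of a model $q$ toward a target $p$ vanishes, then $q=p$. Zero drift says that the cross coupling and the self coupling have the same conditional mean. By the quotient rule they then have the same conditional moments of every order, and averaging over $q$ shows that $p$ and $q$ have the same moments. The proof uses no property of the Sinkhorn divergence and no theorem on universal or injective kernels. It also removes hypotheses: $q$ only needs to have a density, which may be rough and have disconnected support, and $p$ may be singular. Some condition on $q$ is necessary. For every $n\ge3$, two regular $n$-gons give distinct empirical measures with zero drift at every particle.
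\end{abstract}

\section{Introduction}

Drifting Models~\cite{deng} train a one-step generator by moving its samples along a field that combines attraction to the data distribution $p$ with repulsion from the model distribution $q$. The training loss is zero when the field vanishes on the generated samples, so one needs to know that this forces $q=p$. He et al.~\cite{he} build both terms from entropic optimal transport (OT) plans. Their main theoretical guarantee \cite[Proposition~3.7]{he} concerns the resulting \emph{Sinkhorn drift} $V^\infty_{q,p}$. It states that $V^\infty_{q,p}\equiv0$ on $\Omega$ implies $q=p$, provided that $\Omega\subset\R^d$ is a connected compact domain, $p$ and $q$ have $C^1$ densities on $\Omega$, the density of $q$ is positive, and the Sinkhorn divergence $S_\tau(p,\cdot)$ is differentiable at $q$.

Existing treatments derive identifiability from a second theorem. He et al.\ identify the drift with the negative Wasserstein gradient of $S_\tau(p,\cdot)$, and then invoke the convexity and definiteness of $S_\tau$ proved by Feydy et al.~\cite{feydy}. Han et al.~\cite{han} use the same field and quote its identifiability from the literature. Nurgulan et al.~\cite{nurgulan} show that, on a compact connected manifold, identifiability is equivalent to injectivity of the Gibbs kernel on signed measures. For the Gaussian kernel they obtain this injectivity from universality~\cite{steinwart,micchelli}. Jeon et al.~\cite{jeon} give a version for unbalanced transport.

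In this paper, we read the moments of $p$ directly off the barycentric projection. The tool is a recursion that produces each conditional moment from a lower one and the conditional mean. This recursion is not new. In estimation theory it is Jaffer's identity~\cite{jaffer}, and Dytso, Poor and Shamai~\cite{dytso} use it to show that a posterior mean in Gaussian noise determines the prior; see~\cite{dytsopoor} for a related moment argument in Poisson noise. Its lowest-order case is the covariance formula for the Jacobian of the entropic map~\cite{chewi}. In a Sinkhorn plan the ``prior'' is a reweighting of $p$ by an unknown scaling function. Our observation is that this function never has to be identified, because the marginal constraint turns conditional moments straight into moments of $p$.

This has three benefits. First, the proof takes a few lines, and beyond the scaling form of the plan it needs only calculus and the Weierstrass approximation theorem. Second, connectedness, positivity, smoothness and differentiability all drop out of the statement. Third, the proof yields an explicit formula for the moments of the target.

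\section{Background and Notations}

\subsection{Entropic OT}
Fix $\tau>0$. For $q,\beta\in\mathcal P_2(\R^d)$, the probability measures with finite second moment, consider
\[
\mathrm{OT}_\tau(q,\beta)=\min_{\pi\in\Pi(q,\beta)}\int\tfrac12\|x-y\|^2\,d\pi(x,y)+\tau D_{KL}(\pi\,\|\,q\otimes\beta),
\]
where $\Pi(q,\beta)$ is the set of couplings of $q$ and $\beta$. We use one standard fact about this problem (\cite{csiszar,ruschendorf}; see \cite[Theorem~4.2]{nutz}). The minimizer $\pi^\infty_{q,\beta}$ exists, is unique, and is the only coupling of the form
\begin{equation}\label{eq:scaling}
d\pi^\infty_{q,\beta}(x,y)=a_\beta(x)\,e^{x\cdot y/\tau}\,b_\beta(y)\,dq(x)\,d\beta(y)
\end{equation}
with measurable $a_\beta,b_\beta:\R^d\to(0,\infty)$. The factors $e^{-\|x\|^2/2\tau}$ and $e^{-\|y\|^2/2\tau}$ of the Gibbs kernel have been absorbed into $a_\beta$ and $b_\beta$. This is just the description of the plan as a Sinkhorn scaling. Its analogue holds for every bounded cost, including the zero cost, so it carries no information about identifiability.

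\subsection{Sinkhorn drift}\label{sec:drift}
\paragraph{Conditional moments.}
By \eqref{eq:scaling}, the conditional expectation of $h(y)$ given $x$ under $\pi^\infty_{q,\beta}$ is
\begin{equation}\label{eq:M}
M_\beta[h](x):=\frac{\int h(y)\,e^{x\cdot y/\tau}\,b_\beta(y)\,d\beta(y)}{Z_\beta(x)},
\qquad
Z_\beta(x):=\int e^{x\cdot y/\tau}\,b_\beta(y)\,d\beta(y).
\end{equation}
Since the first marginal is $q$, we have $Z_\beta=1/a_\beta<\infty$ $q$-a.e.

Suppose that $\beta$ has compact support and $h$ is a polynomial. Finiteness of $Z_\beta$ at one point shows that $b_\beta\,d\beta$ is a finite measure. Hence \eqref{eq:M} defines a smooth function on all of $\R^d$, and we may differentiate under the integrals. Since the second marginal is $\beta$,
\begin{equation}\label{eq:marginal}
\int M_\beta[h]\,dq=\int h\,d\beta .
\end{equation}

\paragraph{Drift field.}
The barycentric projection $T_{q,\beta}(x)=\int y\,d\pi^\infty_{q,\beta}(y\mid x)$ has coordinates $M_\beta[y_i](x)$. Its extension to $\R^d$ by \eqref{eq:M} is the entropic map of~\cite{pooladian}. The Sinkhorn drift of~\cite{he} is
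\begin{equation}\label{eq:V}
V^\infty_{q,p}:=T_{q,p}-T_{q,q}=\big(M_p[y_i]-M_q[y_i]\big)_{i=1}^d .
\end{equation}
In particular, $V^\infty_{q,p}=0$ when $p=q$.

\section{Identifiability of the Sinkhorn Drift}

\subsection{Zero drift implies equal moments}
The following statement contains \cite[Proposition~3.7]{he}. There, both measures live on the compact set $\Omega$, the model has a density, and the drift vanishes on all of $\Omega$.

\begin{proposition}[Main result]\label{pro:main}
Let $p,q$ be compactly supported probability measures on $\R^d$, and suppose that $q$ has a Lebesgue density. If $V^\infty_{q,p}=0$ $q$-a.e., then $p=q$.
\end{proposition}

\begin{proof}
For $\beta\in\{p,q\}$ and any polynomial $h$, the quotient rule applied to \eqref{eq:M} gives
\begin{equation}\label{eq:recursion}
M_\beta[y_ih]=\tau\,\partial_iM_\beta[h]+M_\beta[y_i]\,M_\beta[h].
\end{equation}
Smooth functions that agree $q$-a.e.\ have partial derivatives that agree $q$-a.e. Indeed, if $u$ is their difference, the set $\{u=0,\ \partial_iu\ne0\}$ meets each line parallel to the $i$-th axis in isolated points, so it is Lebesgue-null by Fubini's theorem.

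By hypothesis, $M_p[y_i]=M_q[y_i]$ $q$-a.e. So if $M_p[h]=M_q[h]$ $q$-a.e., then \eqref{eq:recursion} gives $M_p[y_ih]=M_q[y_ih]$ $q$-a.e. Starting from $h=1$, we obtain $M_p[h]=M_q[h]$ $q$-a.e.\ for every monomial $h$. By \eqref{eq:marginal},
\[
\int h\,dp=\int M_p[h]\,dq=\int M_q[h]\,dq=\int h\,dq .
\]
Polynomials are uniformly dense in the continuous functions on a compact set containing both supports. Hence $p=q$.
\end{proof}

\begin{remark}[Recovering the target]
Write $T=T_{q,p}$. Iterating \eqref{eq:recursion} and applying \eqref{eq:marginal} gives, for all compactly supported $p$ and $q$,
\[
\int y_{i_1}\cdots y_{i_k}\,dp(y)=\int (T_{i_1}+\tau\partial_{i_1})\cdots(T_{i_k}+\tau\partial_{i_k})\,1\;dq .
\]
With $\tau$ set to $0$, this formula would say $p=T_\#q$, which is the reason an unregularized transport map determines its target. Regularization replaces multiplication by $T_i$ with the operator $T_i+\tau\partial_i$.
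\end{remark}

\subsection{Discussion of the hypotheses}
The proof of the main result is complete, and nothing below is needed for it. We now examine its two remaining hypotheses.

\paragraph{Unbounded supports.}
Compactness is only a convenience. The same induction works on the whole class $\mathcal P_2(\R^d)$ on which~\cite{he} defines the drift.

\begin{proposition}\label{pro:P2}
Let $p,q\in\mathcal P_2(\R^d)$, and suppose that $q$ has a Lebesgue density. If $V^\infty_{q,p}=0$ $q$-a.e., then $p=q$.
\end{proposition}

Appendix~\ref{app:P2} supplies the integrability details.

\paragraph{Models without a density.}
The density was used only to differentiate an almost-everywhere equality. It can be dropped if the drift is known to vanish on a larger set.

\begin{remark}\label{rem:open}
Let $p,q$ be any compactly supported probability measures, for instance empirical ones. Suppose that the field \eqref{eq:V} vanishes on the closure $\Omega$ of an open set, and that $q(\Omega)=1$. Smooth functions that agree on $\Omega$ have the same derivatives in its interior, and hence on $\Omega$ by continuity. The proof of Proposition~\ref{pro:main}, with ``on $\Omega$'' in place of ``$q$-a.e.'', therefore gives $p=q$.
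\end{remark}

\paragraph{Zero drift at the particles only.}
Vanishing on the support of a singular model is not enough. Shen et al.~\cite[Proposition~3]{shen} observe that a single atom at the center of a symmetric target has zero drift. For two uniform measures on $n$ distinct points each, He et al.\ prove identifiability when $n=2$ and leave $n\ge3$ open \cite[Section~3.4]{he}. In dimension at least two, the answer is negative.

\begin{proposition}\label{pro:polygon}
For every $d\ge2$, $n\ge3$ and $\tau>0$, there are measures $p\ne q$ on $\R^d$, each uniform on $n$ distinct points, such that $V^\infty_{q,p}=0$ at every atom of $q$.
\end{proposition}

The example consists of two concentric regular $n$-gons, one rotated by $\pi/n$. Symmetry makes the drift radial, and a suitable ratio of the radii makes it zero. The proof is in Appendix~\ref{app:polygon}.

\section{Tradeoff between the proofs}

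\paragraph{The variational route.}
The proof in \cite[Appendix~F.2]{he} writes the drift as minus the gradient of the first variation of $S_\tau(p,\cdot)$. Connectedness makes this first variation constant, convexity makes $q$ a minimizer, and definiteness gives $q=p$. The last two properties come from \cite[Theorem~1]{feydy}, whose proof rests on a positive universal kernel and on the strict convexity of $q\mapsto-\frac12\mathrm{OT}_\tau(q,q)$. Our proof uses none of these ingredients.

\paragraph{The kernel route.}
One can instead reduce to injectivity of the kernel, as in the criterion of~\cite{nurgulan}. In the present setting, the shortest such argument we know has four steps:
\begin{enumerate}
\item Integrate $V^\infty_{q,p}=\tau\nabla\log(Z_p/Z_q)=0$ over the connected domain, to get $Z_p=CZ_q$ on $\Omega$.
\item Extend the scalings to $\Omega$ by the marginal equations, and compare the two systems to get $a_p=a_q/C$ and then $b_p=Cb_q$.
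\item Substitute back, to get $\int e^{x\cdot y/\tau}b_q(y)\,d(p-q)(y)=0$ on $\Omega$.
\item Prove or cite that the kernel is injective on signed measures.
\end{enumerate}
An elementary proof of step 4 differentiates in $x$ to produce monomials and then applies the Weierstrass theorem. That step alone is about as long as our whole proof. Carrying out the differentiation on the normalized quantity \eqref{eq:M} removes steps 1--3, and connectedness with them. In exchange, our argument is tied to the quadratic cost of~\cite{he}, whereas the other two routes also handle other costs.

\section*{Conclusion}
In an entropic plan for the quadratic cost, the conditional mean determines all conditional moments, and their averages are the moments of the target. This proves identifiability of the Sinkhorn drift for every model with a density, without reference to the energy that generates the drift.

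\paragraph{Limitations.}
Identity \eqref{eq:marginal} requires converged Sinkhorn scaling, so the proof does not cover truncated iterations. It treats exactly zero drift and gives no bound for small drift. We do not revisit the gradient-flow interpretation, the sample-complexity estimate, or the empirical cases $\tau=0$ and $n=2$ of~\cite{he}, and we do not settle the $n$-particle question in dimension one. Our account of~\cite{nurgulan,jeon} is based on their main texts. The four steps above are our own rendering of the kernel route and may differ from the proofs in their appendices.

\begin{thebibliography}{99}\small

\bibitem{chewi} S.~Chewi and A.-A.~Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{Comptes Rendus Math\'ematique}, 361, 2023.

\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3, 1975.

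\bibitem{deng} M.~Deng, H.~Li, T.~Li, Y.~Du, and K.~He. Generative modeling via drifting. arXiv:2602.04770, 2026.

\bibitem{dytsopoor} A.~Dytso and H.~V.~Poor. Estimation in Poisson noise: Properties of the conditional mean estimator. arXiv:1911.03744, 2019.

\bibitem{dytso} A.~Dytso, H.~V.~Poor, and S.~Shamai (Shitz). A general derivative identity for the conditional mean estimator in Gaussian noise and some applications. arXiv:2104.01883, 2021.

\bibitem{feydy} J.~Feydy, T.~S\'ejourn\'e, F.-X.~Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. In \emph{AISTATS}, 2019.

\bibitem{han} J.~Han, P.~Li, Q.~Guo, R.~Xu, S.~Ermon, and E.~J.~Cand\`es. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755, 2026.

\bibitem{he} P.~He, O.~Khangaonkar, H.~Pirsiavash, Y.~Bai, and S.~Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366, 2026.

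\bibitem{jaffer} A.~G.~Jaffer. A note on conditional moments of random signals in Gaussian noise. \emph{IEEE Transactions on Information Theory}, 18, 1972.

\bibitem{jeon} J.~Jeon, M.~Park, J.~Choi, J.~Kim, Y.~Min, and M.~Sung. Unbalanced W-Flow: Unbalanced Wasserstein drifting under finite-batch marginal fluctuations. arXiv:2610.18552, 2026.

\bibitem{micchelli} C.~A.~Micchelli, Y.~Xu, and H.~Zhang. Universal kernels. \emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem{nurgulan} U.~Nurgulan, S.~Yoo, P.~Phunyaphibarn, and M.~Sung. RW-Flow: One-step generation on compact manifolds via Wasserstein gradient flows. arXiv:2609.39271, 2026.

\bibitem{nutz} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.

\bibitem{pooladian} A.-A.~Pooladian and J.~Niles-Weed. Entropic estimation of optimal transport maps. arXiv:2109.12004, 2021.

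\bibitem{ruschendorf} L.~R\"uschendorf and W.~Thomsen. Note on the Schr\"odinger equation and $I$-projections. \emph{Statistics \& Probability Letters}, 17, 1993.

\bibitem{shen} Y.~Shen, M.~Xia, J.~Jing, L.~Gan, and C.~Ling. One-step generative modeling via unbalanced optimal transport. arXiv:2609.32708, 2026.

\bibitem{steinwart} I.~Steinwart. On the influence of the kernel on the consistency of support vector machines. \emph{Journal of Machine Learning Research}, 2, 2001.

\end{thebibliography}

\appendix

\section{Details for the Discussion of the Hypotheses}

\subsection{Proof of Proposition~\ref{pro:P2}}\label{app:P2}
\begin{proof}
\textbf{Step 1: Smoothness on an open set of full mass.}
The functions $Z_p,Z_q:\R^d\to(0,\infty]$ are convex and finite $q$-a.e. The set on which both are finite is therefore convex and has $q$-measure one. The boundary of a convex set is Lebesgue-null, so its interior $U$ satisfies $q(U)=1$.

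Fix $x_0\in U$ and $\delta>0$ with $x_0+[-2\delta,2\delta]^d\subset U$. For $\beta\in\{p,q\}$, summing $Z_\beta$ over the vertices of this cube shows that
\[
\int e^{(x_0\cdot y+2\delta\|y\|_1)/\tau}\,b_\beta(y)\,d\beta(y)<\infty .
\]
For each polynomial $h$, a constant multiple of this exponential dominates $|h(y)|e^{x\cdot y/\tau}$ whenever $\|x-x_0\|_\infty\le\delta$. Hence $M_\beta[h]$ is smooth on $U$, and \eqref{eq:recursion} holds there.

\medskip\noindent
\textbf{Step 2: Equality of the conditional laws.}
Run the induction from the proof of Proposition~\ref{pro:main} on $U$. There are countably many monomials, so for $q$-a.e.\ $x\in U$ the laws $\pi^\infty_{q,p}(\cdot\mid x)$ and $\pi^\infty_{q,q}(\cdot\mid x)$ have the same moments. Their moment generating functions $t\mapsto Z_\beta(x+\tau t)/Z_\beta(x)$ are finite near $t=0$, and a law with this property is determined by its moments. The two conditional laws thus coincide for $q$-a.e.\ $x$. Integrating them against $q$ gives $p=q$.
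\end{proof}

\subsection{Proof of Proposition~\ref{pro:polygon}}\label{app:polygon}
\begin{proof}
Work in a coordinate plane of $\R^d$. For $s>0$ and $0\le j<n$, let
\[
x_j=\Big(\cos\tfrac{2j\pi}{n},\ \sin\tfrac{2j\pi}{n}\Big),
\qquad
y_j=s\Big(\cos\tfrac{(2j+1)\pi}{n},\ \sin\tfrac{(2j+1)\pi}{n}\Big).
\]
Let $q$ be uniform on the $x_j$ and $p_s$ uniform on the $y_j$. The two sets of points lie on different rays, so $p_s\ne q$.

\medskip\noindent
\textbf{Step 1: The plans.}
The matrices $(e^{x_j\cdot y_k/\tau})_{j,k}$ and $(e^{x_j\cdot x_k/\tau})_{j,k}$ are circulant, so each has all its row and column sums equal. Hence \eqref{eq:scaling} holds with constant scalings. Both polygons are symmetric about the first axis, so both barycentric projections at $x_0=(1,0)$ lie on that axis. With $c_j=\cos\frac{(2j+1)\pi}{n}$ and $\gamma_j=\cos\frac{2j\pi}{n}$, we get $V^\infty_{q,p_s}(x_0)=(t(s)-t_*)\,x_0$, where
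\[
t(s)=s\,\frac{\sum_jc_j\,e^{sc_j/\tau}}{\sum_je^{sc_j/\tau}},
\qquad
t_*=\frac{\sum_j\gamma_j\,e^{\gamma_j/\tau}}{\sum_je^{\gamma_j/\tau}} .
\]

\medskip\noindent
\textbf{Step 2: The radius.}
Since $\sum_j\gamma_j=0$, the numerator of $t_*$ equals $\sum_j\gamma_j(e^{\gamma_j/\tau}-1)$, which is positive. The function $t$ is continuous with $t(0)=0$. As $s\to\infty$, the ratio $t(s)/s$ tends to $\max_jc_j=\cos(\pi/n)$, which is positive because $n\ge3$. By the intermediate value theorem, $t(s)=t_*$ for some $s>0$. For this $s$ the drift vanishes at $x_0$, and by rotational symmetry it vanishes at every $x_j$.
\end{proof}

\end{document}
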